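# Two Decisions per Agent Suffice: Minimax Rates for Finding Regions of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Records of judicial or medical decisions often cover many decision-makers and only a few cases for each. Lim et al. (2021) proposed a way to find the types of cases on which these decision-makers disagree. Their generalization bound needs a large caseload per decision-maker, and it does not tend to zero as more decision-makers are observed. Under weaker assumptions, we show that two cases each are enough to recover the region, and that one is not. We also determine how many decision-makers are needed for every caseload, effect size, region size, degree of coverage and VC dimension. Our upper and lower bounds differ only in a logarithm of the effect size, and they agree up to universal constants once the target error is small. A second algorithm makes a single call to a weighted classification oracle and is also consistent with two cases each.

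## 1 Introduction

Two doctors may treat similar patients differently, and two judges may rule differently on similar defendants. Such disagreement is often confined to particular kinds of cases, and knowing which ones is a first step toward writing a guideline or conducting an audit. Lim et al. (2021) call this set of cases a *region of heterogeneity*. They define a causal objective for it and maximize that objective by alternately grouping the decision-makers ("agents") and fitting a region.

Their guarantee rests on placing most agents in the correct group. Suppose that $N$ agents each decide $R$ cases, that the region has mass $\beta$, that agents deviate from average behavior by $\alpha$ inside it, and that each agent sees it with probability at least $\omega\beta$. The guarantee requires $R>2\ln 2/(\alpha\beta\omega)^2$. For $\alpha=0.15$, $\beta=0.25$ and $\omega=1$, this is nearly a thousand cases per agent, while their motivating dataset averages fewer than nine. Even above the threshold, the bound contains a term that does not depend on $N$.

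We show that the region can be learned even when no individual agent can be classified reliably. With $\lambda=R\alpha^2\beta$ and a class of regions of VC dimension $d$, the worst-case number of agents needed for small relative error $\epsilon$ with probability $1-\delta$ is, for every $R\ge2$,

$$
N\ \asymp\ \frac{d\ln\frac1{\beta\epsilon}+\ln\frac1\delta}{\epsilon\,\lambda\,\min\{1,\ \lambda(\epsilon+\omega)\}}. \tag{1}
$$

In Section 2 we state the model and the earlier bound. In Section 3 we give an estimator that attains (1), and a cheaper one that loses a factor $1/(\beta\omega)$ when $\epsilon\le\omega$. In Section 4 we give the matching lower bound. There we also show that $R=1$ is insufficient, and that the procedure analyzed by Lim et al. can converge to the wrong region. Sections 5 and 6 cover related work and limitations, and all proofs are in the Appendix.

Our results concern statistical recovery. Reading the recovered region causally still requires the absence of unmeasured confounding.

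## 2 Characterizing the Recovery Problem

### 2.1 Notation

The agent $A$ is uniform on $\{1,\dots,N\}$, the context is $X\in\mathcal X$, and the decision is $Y\in\{0,1\}$. For each agent $a$ we observe $R$ draws $(x_{aj},y_{aj})$ from the law of $(X,Y)$ given $A=a$. All draws are independent. We write $\mathbb P_a,\mathbb E_a$ for the context distribution of agent $a$, so that $\mathbb P(S)=\frac1N\sum_a\mathbb P_a(S)$. The $\mathbb P_a$ are unknown and need not share a support. We identify a set $S$ with its indicator $S(x)$. Let

$$
f(x)=\mathbb E[Y\mid X=x],\qquad \Delta_a(x)=\mathbb E[Y\mid X=x,A=a]-f(x).
$$

For a grouping $G$ of the agents into $\{0,1\}$, the objective of Lim et al. is

$$
Q(S,G)=\mathbb E\big[(Y-f(X))\,G(A)\mid X\in S\big],
$$

with $Q=0$ if $\mathbb P(S)=0$. Their Theorem 1 identifies it with a causal contrast under consistency and no unmeasured confounding.

The class $\mathcal S$ of candidate regions has VC dimension at most $d$, where $d\ge1$. We take it to be countable to avoid questions of measurability. Throughout, $c,C,C'$ are positive universal constants that may change from line to line, and

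$$
\lambda=R\alpha^2\beta,\qquad \Gamma=d\ln(e+NR/d)+\ln(1/\delta).
$$

### 2.2 Assumptions and the Earlier Bound

**Assumption 1 (Signed variation).** There are $S^*\in\mathcal S$ with $\mathbb P(S^*)=\beta>0$, signs $\sigma_a\in\{\pm1\}$, and $\alpha\in(0,1]$ such that $\Delta_a=0$ outside $S^*$ and $\sigma_a\Delta_a\ge\alpha$ on $S^*$, $\mathbb P_a$-almost surely.

**Assumption 2 (Coverage).** For some $\omega\in[0,1]$, every agent has $\mathbb P_a(S^*)\ge\omega\beta$. The value $\omega=0$ is allowed and imposes nothing.

**Assumption 3 (Outcome model).** We are given $\hat f:\mathcal X\to[0,1]$, independent of the sample, with $\|\hat f-f\|_\infty\le\alpha^2/400$.

Put $G^*(a)=(1+\sigma_a)/2$ and $Q^*=Q(S^*,G^*)$. Lim et al. assume in addition that all agents in a group share one policy, that $\omega>0$, and that $\hat f=f$. For simplicity they also take $S^*$ and their output $\hat S$ to have mass exactly $\beta$, both in the population and in the sample. Their Theorem 2 then states that, if $R>2\ln2/(\alpha\beta\omega)^2$, the first iteration of their algorithm satisfies

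$$
Q^*-Q(\hat S,G^*)\le\sqrt{\frac{2\ln(3/\delta)}{\beta NR}}+\frac2\beta\Big(\eta+\sqrt{\frac{3\eta(1-\eta)}{\delta N}}\Big)+\frac1\beta\Big(2\mathcal R(\mathcal S,NR)+4\sqrt{\frac{2\ln(12/\delta)}{NR}}\Big) \tag{2}
$$

with probability at least $1-\delta$. Here $\mathcal R$ is Rademacher complexity and $\eta=\exp(-R\alpha^2\beta^2\omega^2/2)$. For a VC class, the right side tends to $2\eta/\beta>0$ as $N\to\infty$.

### 2.3 Measuring Error

We call $S$ **$\epsilon$-optimal** if $\mathbb P(S)\ge(1-\epsilon)\beta$ and $Q(S,G^*)\ge(1-\epsilon)Q^*$. Our upper bounds control the stronger loss $\mathrm{err}=\mathrm{err}_-+\mathrm{err}_+$, where

$$
\mathrm{err}_-(S)=\frac{\mathbb E\big[|\Delta_A(X)|\,\mathbf 1\{X\in S^*\setminus S\}\big]}{\alpha\beta},\qquad \mathrm{err}_+(S)=\frac{\mathbb P(S\setminus S^*)}{\beta}.
$$

**Proposition 1.** *Under Assumption 1, every $S$ satisfies $\mathbb P(S\triangle S^*)\le\beta\,\mathrm{err}(S)$ and $Q^*-Q(S,G^*)\le Q^*\,\mathrm{err}(S)$. In particular, $\mathrm{err}(S)\le\epsilon$ implies that $S$ is $\epsilon$-optimal. If $\mathbb P(S)\le\beta$, then also $Q^*-Q(S,G^*)\le\frac\alpha2\mathrm{err}(S)$.*

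## 3 Identifying Regions from Small Caseloads

### 3.1 A Soft-Grouping Algorithm

A hard grouping fitted to a few residuals mostly reflects their noise, and so it favors contexts where decisions are noisy. We make two changes. We round each residual to a random sign, which gives every observation the same second moment. We then average over the two possible groups of each agent.

> **Algorithm 1: Soft grouping**
>
> 1. **Input:** the data, $\hat f$, and $\alpha$. Set $\gamma=\alpha/4$.
> 2. Independently draw $z_{aj}\in\{\pm1\}$ with mean $y_{aj}-\hat f(x_{aj})$.
> 3. **Output:** any $\hat S\in\mathcal S$ that maximizes
> $$\ell(S)=\sum_{a}\Big[\ln\cosh\Big(\gamma\sum_j z_{aj}S(x_{aj})\Big)-(\ln\cosh\gamma)\sum_jS(x_{aj})\Big].$$

With $H$ the binary entropy, $\ln\cosh u=\max_{g\in[0,1]}\{(2g-1)u+H(g)\}-\ln2$. Algorithm 1 therefore maximizes a covariance between residuals and a fractional grouping, with an entropy bonus and a size penalty. It uses neither $\beta$ nor $\omega$.

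### 3.2 Generalization Error

**Theorem 1.** *Under Assumptions 1–3, for all $N\ge1$ and $R\ge2$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$
\mathrm{err}(\hat S)\le C\left[\frac{\Gamma}{N\lambda}+\min\Big\{\frac{\Gamma}{N\lambda^2\omega},\ \frac1\lambda\sqrt{\frac\Gamma N}\Big\}\right].
$$

*Moreover, for $\epsilon\in(0,1)$, we have $\mathrm{err}(\hat S)\le\epsilon$ with probability at least $1-\delta$ whenever*

$$
N\ge C\,\frac{d\ln\frac{e}{\alpha\beta\epsilon}+\ln\frac1\delta}{\epsilon\lambda\min\{1,\lambda(\epsilon+\omega)\}}. \tag{3}
$$

Under the simplification $\mathbb P(\hat S)=\beta$ used for (2), Proposition 1 turns this into

$$
Q^*-Q(\hat S,G^*)\le C\left[\frac{\Gamma}{NR\alpha\beta}+\min\Big\{\frac{\Gamma}{NR^2\alpha^3\beta^2\omega},\ \frac1{R\alpha\beta}\sqrt{\frac\Gamma N}\Big\}\right].
$$

Compared with (2), the caseload threshold drops to $2$ and the term $2\eta/\beta$ disappears. For $\omega>0$ the remaining dependence on $N$ improves from $N^{-1/2}$ to $N^{-1}\ln N$. The dependence on $1/\delta$ becomes logarithmic.

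**Interpretation.** Condition (3) has three regimes. If $\lambda(\epsilon+\omega)\ge1$, only the total number of decisions $NR$ matters. If $\lambda(\epsilon+\omega)<1$ and $\epsilon\le\omega$, what matters is $NR^2$, the order of the number of pairs of decisions made by the same agent. If $\lambda(\epsilon+\omega)<1$ and $\omega<\epsilon$, part of the region may be seen only by agents who rarely see the rest of it, and the cost rises from $1/\epsilon$ to $1/\epsilon^2$.

The main difficulty in the proof is that $\ell$ is the log-likelihood ratio of an incorrect model. The true signs are fixed, and the true biases vary arbitrarily above $\alpha$. Lemma A2 shows that the relevant likelihood ratios nevertheless decay at the required rate.

### 3.3 A Variant with One Oracle Call

Maximizing $\ell$ may be harder than the weighted classification problem that Lim et al. solve in one iteration. The following variant solves just one such problem.

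> **Algorithm 2: Split grouping**
>
> 1. Let $k$ be the largest odd integer with $k\le R/2$. Draw $z_{aj}$ as in Algorithm 1.
> 2. Set $\hat\sigma_a=\operatorname{sign}\sum_{j\le k}z_{aj}$.
> 3. **Output:** any $\hat S\in\mathcal S$ that maximizes $\sum_a\sum_{j>k}\hat\sigma_a\,(y_{aj}-\hat f(x_{aj}))\,S(x_{aj})$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\omega>0$, that $\hat f=f$, and that $\mathbb P(S)\le\beta$ for all $S\in\mathcal S$. For all $N\ge1$ and $R\ge2$, the output of Algorithm 2 satisfies, with probability at least $1-\delta$,*

$$
\mathrm{err}(\hat S)\le\frac{C}{\beta\omega}\left[\frac{\Gamma}{N\lambda}+\frac{\Gamma}{N\lambda^2\omega}\right].
$$

The size condition plays the role of the simplification $\mathbb P(\hat S)=\beta$ in (2). Algorithm 2 does not use $\alpha$.

## 4 Limits of Recovery

In every instance of this section, all agents in a group share one policy and $f$ is known. The instances therefore also satisfy the assumptions of Lim et al., after an arbitrarily small decrease of $\alpha$ and $\omega$ to make their inequalities strict.

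**Theorem 3.** *Let $d,R\ge1$, $\alpha\le\frac14$, $\beta\le\frac12$, $\omega\in[0,1]$, $\epsilon\le2^{-9}$ and $\delta\le\frac18$, and let $N$ be a multiple of $4$. There are a class $\mathcal S$ of VC dimension $d$ and context distributions $\mathbb P_a$, with $\mathbb P(S)=\beta$ for all $S\in\mathcal S$, for which the following holds. If an algorithm returns an $\epsilon$-optimal set with probability at least $1-\delta$ on every instance with $f\equiv\frac12$ that satisfies Assumptions 1 and 2, then*

$$
N\ge c\,\frac{d\ln\frac1{\beta\epsilon}+\ln\frac1\delta}{\epsilon\lambda\min\{1,\lambda(\epsilon+\omega)\}}.
$$

*The algorithm may be randomized, may know the $\mathbb P_a$ and all parameters, and may return a set outside $\mathcal S$.*

This differs from (3) only by the term $d\ln(e/\alpha)$ in the numerator. Hence (1) holds with universal constants throughout the range of Theorem 3 whenever $R\ge2$ and $\beta\epsilon\le\alpha$. The hard instances have $Q^*=\alpha/2$, so the lower bound also applies to reaching an additive gap of $\alpha\epsilon/2$ with a set of mass $\beta$.

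The condition $R\ge2$ cannot be removed.

**Proposition 2.** *Let $R=1$, $\alpha\le\frac14$, $\beta\le\frac12$, $\omega=1$ and $\epsilon<\frac12$. There is a class of two regions such that, for every even $N$, every algorithm fails to return an $\epsilon$-optimal set with probability at least $0.4$ on some instance.*

Finally, the caseload requirement in (2) reflects a real failure of the procedure. The first iteration, in the form that Lim et al. analyze, sets $\hat G(a)=\mathbf 1\{\sum_j(y_{aj}-f(x_{aj}))\ge0\}$ and then maximizes the sample version of $Q(S,\hat G)$ over $\mathcal S$.

**Proposition 3.** *There is a universal $c_0>0$ such that, whenever $2\le R\le c_0/\alpha^2$, there is an instance with $\beta=\frac12$, $\omega=1$ and $|\mathcal S|=2$ on which this procedure returns a region disjoint from $S^*$ with probability tending to one as $N\to\infty$ through even values.*

## 5 Related Work

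**Variation among decision-makers.** The problem, the objective and the two-group model are due to Lim et al. (2021), and we know of no later improvement of (2). Auerbach and Sobel (2026) identify and estimate measures of disparity between agents and their peers. Scoring an agent on cases other than those being analyzed, as in Algorithm 2, is standard in studies of judge leniency (Arnold et al., 2018).

**Many tasks with few samples.** Very small batches reveal shared structure in mixed linear regression (Kong et al., 2020; Jain et al., 2023). Aliakbarpour et al. (2023) show that two examples per task suffice to metalearn monotone thresholds over a one-dimensional linear representation, in the realizable case. Cai et al. (2026) obtain sharp rates for estimating a shared subspace, with lower bounds that, like ours, average over latent task signs. Our target is a set in an arbitrary VC class, observed through noisy labels and agent-specific context distributions.

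**Mixtures and bounded noise.** The change from $\lambda^2$ to $\lambda$ as the signal grows is familiar from two-component Gaussian mixtures; see Azizyan et al. (2013), Verzelen and Arias-Castro (2017), and Ndaoud (2022). With known groups, our problem resembles classification under bounded noise, and the first regime of (3) has the form of the rates of Massart and Nédélec (2006).

**Crowdsourcing.** Maximizing a likelihood with latent variables averaged out goes back, in this area, to Dawid and Skene (1979). Khetan et al. (2018) give VC guarantees for learning from noisy workers with little or no repeated labeling.

**Proof techniques.** Lemma A1(b) is a one-sided form of the Nishimori identity (Nishimori, 2001). Lemma A3 uses the double-sample method of Vapnik and Chervonenkis (1971). The proof of Theorem 2 uses symmetrization with a quadratic offset, as in Liang et al. (2015).

## 6 Discussion

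Finding where agents disagree needs far less data per agent than finding which agents disagree. Two decisions each suffice, and (1) gives the exchange rate between caseload and number of agents.

Several limitations remain. We have not closed the $\ln(1/\alpha)$ gap when $\beta\epsilon>\alpha$, optimized the constants, or run experiments. Our bounds use VC dimension, whereas (2) uses a distribution-dependent complexity. Algorithm 1 needs a lower bound on the effect size, and its rate depends on the bound supplied. We also do not know whether an oracle-efficient algorithm can avoid the factor $1/(\beta\omega)$ in Theorem 2. The resemblance to sparse principal component analysis (Berthet and Rigollet, 2013) suggests that some loss may be unavoidable.

# Appendix

The appendix is organized as follows:

- **Upper bounds:** Sections A.1–A.3 prove Proposition 1 and Theorems 1 and 2.
- **Lower bounds:** Sections A.4–A.6 prove Theorem 3 and Propositions 2 and 3.

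## A Proofs of Theoretical Results

A *sign* is a $\{\pm1\}$-valued random variable, and $V_k$ denotes a sum of $k$ independent fair signs. Let $\Pi$ be the largest number of traces of $\mathcal S$ on $2NR$ points. By Sauer's lemma, $\ln(\Pi/\delta)\le C\Gamma$. Put

$$
\theta=\tanh\gamma\in[\alpha/5,\alpha/4],\qquad h(u)=\min\{1,\alpha u\}\quad(u\ge0).
$$

The function $h$ is nondecreasing, concave and subadditive. We also use $\tanh u\ge\frac12\min\{1,u\}$ for $u\ge0$.

### A.1 Proof of Proposition 1

Since $\mathbb E[Y-f(X)\mid X]=0$ and $G^*=(1+\sigma)/2$,

$$
Q(S,G^*)=\frac{\mathbb E[|\Delta_A(X)|S(X)]}{2\,\mathbb P(S)}=\frac{\beta}{\mathbb P(S)}\Big(Q^*-\frac\alpha2\mathrm{err}_-(S)\Big).
$$

The last bracket is nonnegative, which proves the claim for $\mathbb P(S)\le\beta$. In general, $Q^*\ge\alpha/2$ and $\mathbb P(S)\le\beta(1+\mathrm{err}_+)$. Hence $Q(S,G^*)\ge Q^*(1-\mathrm{err}_-)/(1+\mathrm{err}_+)\ge Q^*(1-\mathrm{err})$. If $\mathbb P(S)=0$, both claims follow from $\mathrm{err}_-=2Q^*/\alpha\ge1$. The bound on $\mathbb P(S\triangle S^*)$ follows from $|\Delta_a|\ge\alpha$ on $S^*$. ∎

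### A.2 Proof of Theorem 1

We first prove three lemmas.

**Lemma A1.** *Let $W$ be a sum of $k\ge0$ independent signs with means $\nu_i\in[0,1)$, and let $m=\tanh(\gamma W)$.*

*(a) $\mathbb E[\max(m,0)^2]\ge c\,h(\alpha k)$.*

*(b) If all $\nu_i\ge\theta$, then $\mathbb E\big[m\,\big|\,|W|\big]\ge m^2$.*

*(c) If all $\nu_i\ge\theta$, then $\mathbb E m\ge c\,h(\sum_i\nu_i)$.*

*Proof.* Assume $k\ge1$.

(a) Since $\mathbb EV_k^4\le3k^2$, the Paley–Zygmund inequality and symmetry give $\Pr(V_k\ge\sqrt{k/2})\ge1/24$. The claim follows because $W$ stochastically dominates $V_k$ and $\tanh^2(\gamma\sqrt{k/2})\ge h(\alpha k)/128$.

(b) The odds $o_i=(1+\nu_i)/(1-\nu_i)$ are at least $e^{2\gamma}$. We have $\Pr(W=2l-k)\propto\binom kl q_l$, where $q_l$ is the average of $\prod_{i\in T}o_i$ over sets $T$ of size $l$. A uniform $(l+1)$-set is a uniform $l$-set with one random element added, so $q_{l+1}\ge e^{2\gamma}q_l$. Thus $\Pr(W=w)\ge e^{2\gamma w}\Pr(W=-w)$ for $w\ge0$. Equivalently, $\mathbb E[\operatorname{sign}W\mid |W|]\ge|m|$. Multiply by $|m|$.

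(c) If $\alpha^2k\ge1$, use (a) and (b). Otherwise let $M=\min\{\sum_i\nu_i,1/\alpha\}$. Increase the means proportionally from zero until their sum is $M$. At the start, $\mathbb Em=0$. Along the path, $\mathbb E|W'|\le\sqrt k+M\le2/\alpha$ for the sum $W'$ that omits any one sign. Since $\tanh'(u)\ge e^{-2|u|}$, the derivative of $\mathbb Em$ in the mean of the omitted sign is

$$
\tfrac12\mathbb E\big[\tanh(\gamma W'+\gamma)-\tanh(\gamma W'-\gamma)\big]\ge\gamma\,\mathbb Ee^{-2\gamma(|W'|+1)}\ge\gamma e^{-3/2}.
$$

So $\mathbb Em\ge e^{-3/2}\gamma M$ at the end of the path. Raising the means further only increases $\mathbb Em$. ∎

For signs $(z_j)$ and an index set $J$, write

$$
W_J=\sum_{j\in J}z_j,\qquad m_J=\tanh(\gamma W_J),\qquad L_J=\frac{\cosh(\gamma W_J)}{(\cosh\gamma)^{|J|}}.
$$

For $j\notin J$, the addition formula gives $L_{J\cup\{j\}}=L_J(1+\theta m_Jz_j)$.

**Lemma A2.** *Let $I,B,D$ be disjoint finite sets. Let the $z_j$ be independent signs with means $\mu_j$, where $\mu_j\ge3\alpha/4$ on $I\cup B$ and $|\mu_j|\le\alpha^2/400$ on $D$. Then*

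$$
\mathbb E\frac{L_I}{L_{I\cup B}}\le\exp\Big(-c\alpha\sum_{j\in B}\mu_j\,h\Big(\sum_{i\in(I\cup B)\setminus\{j\}}\mu_i\Big)\Big), \tag{4}
$$

$$
\mathbb E\sqrt{\frac{L_{I\cup D}}{L_I}}\le\exp\Big(-c\alpha\sum_{j\in D}\alpha\,h\big(\alpha(|I|+|D|-1)\big)\Big). \tag{5}
$$

*Proof.* By continuity we may assume $\mu_j<1$. Call $\phi_j=\operatorname{artanh}\mu_j$ the *field* of $z_j$, so that $\phi_j\ge3\gamma$ on $I\cup B$. Reweighting a product law by $e^{\pm\gamma z_j}$ shifts this field by $\pm\gamma$. We also use Chebyshev's association inequality: reweighting a real random variable by a positive increasing function of itself makes it stochastically larger.

**Proof of (4).** Let $I\subseteq J\subset I\cup B$ and $j\in B\setminus J$. Let $\tilde{\mathbb E}$ denote expectation under the law of $(z_i)_{i\in J}$ reweighted by $L_I/L_J$. Integrating out $z_j$ gives

$$
\mathbb E\frac{L_I}{L_{J\cup\{j\}}}=\mathbb E\frac{L_I}{L_J}\cdot\Big(1-\tilde{\mathbb E}\,\frac{\theta\mu_jm_J-\theta^2m_J^2}{1-\theta^2m_J^2}\Big). \tag{6}
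$$

Because $L_I\propto e^{\gamma W_I}+e^{-\gamma W_I}$, the reweighted law is a mixture of two components. Each is a product law with fields $\phi_i'\ge\phi_i-\gamma\ge2\gamma$, reweighted by $1/\cosh(\gamma W_J)$. This has two consequences.

First, the inequality in Lemma A1(b) is preserved under reweighting by a function of $|W_J|$, and under mixing. Hence $\tilde{\mathbb E}[m_J\mid|W_J|]\ge m_J^2$. Conditioning on $|W_J|$ shows that the last expectation in (6) is at least $\theta(\mu_j-\theta)\tilde{\mathbb E}m_J$.

Second, each component is also a product law with fields $\phi_i'-\gamma\ge\phi_i/3$, reweighted by the increasing function $e^{\gamma W_J}/\cosh(\gamma W_J)$. That product law has means at least $\tanh(\phi_i/3)\ge\mu_i/3\ge\theta$. Lemma A1(c) therefore gives $\tilde{\mathbb E}m_J\ge c\,h(\sum_{i\in J}\mu_i)$.

Since $\mu_j-\theta\ge\frac23\mu_j$, the bracket in (6) is at most $\exp(-c\alpha\mu_jh(\sum_{i\in J}\mu_i))$. Apply this while adding the elements of $B$ in some order, and again in the reverse order. For each $j$, the two sets $J$ that precede it together cover $(I\cup B)\setminus\{j\}$. The geometric mean of the two bounds and the subadditivity of $h$ give (4).

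**Proof of (5).** Let $I\subseteq J\subset I\cup D$, $j\in D\setminus J$ and $v=\theta m_J$. Since $W_J$ is an integer, either $v=0$ or $|v|\ge\theta^2\ge16|\mu_j|$. Averaging over $z_j$,

$$
\mathbb E_{z_j}\sqrt{1+vz_j}\le1-v^2/8+|\mu_j||v|\le1-v^2/16.
$$

Adding $j$ thus multiplies $\mathbb E\sqrt{L_J/L_I}$ by at most $1-\theta^2\tilde{\mathbb E}m_J^2/16$, where the reweighting is now by $\sqrt{L_J/L_I}$. Both $L_J$ and $m_J^2$ increase with $|W_J|$. Hence $\tilde{\mathbb E}m_J^2\ge\mathbb E'm_J^2$, where $\mathbb E'$ is reweighted by $L_I^{-1/2}$ only.

Under $\mathbb E'$, the signs in $J\setminus I$ keep their law and are independent of $W_I$. Since $e^{\gamma w}/\sqrt{\cosh(\gamma w)}$ is increasing, $W_I$ stochastically dominates a sum of independent signs with fields $\phi_i-\gamma\ge0$.

Choose $K\subseteq J\setminus I$ of size $\min\{|J\setminus I|,\lceil\alpha^{-2}\rceil\}$. The law of the signs in $K$ is pointwise at least $(1-\alpha^2/400)^{|K|}\ge\frac12$ times the uniform law, so we may treat them as fair at the cost of a factor $\frac12$. There are two cases.

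- If $K=J\setminus I$, Lemma A1(a) gives $\mathbb E'm_J^2\ge c\,h(\alpha|J|)$.
- Otherwise $h(\alpha|K|)=1$. Condition on $W_{J\setminus K}=y$, and take $y\ge0$ by the symmetry of $V_{|K|}$. Then $W_J\ge W_K$, and Lemma A1(a) gives $\mathbb E'm_J^2\ge c$.

In both cases, adding $j$ contributes a factor of at most $\exp(-c\alpha^2h(\alpha|J|))$. Using an order and its reverse as before gives (5). ∎

The next lemma passes from the sample to the population.

**Lemma A3.** *For each $a$ and $S\in\mathcal S$, let $0\le b_{a,S}\le w_{a,S}\le1$ be functions on $\mathcal X$ whose values at $x$ depend on $S$ only through $S(x)$. For $R\ge2$, put*

$$
F(S)=\sum_{a,j}b_{a,S}(x_{aj})\,h\Big(\sum_{i\ne j}w_{a,S}(x_{ai})\Big),\qquad \bar F(S)=R\sum_a\mathbb E_a[b_{a,S}]\,h\big((R-1)\mathbb E_a[w_{a,S}]\big).
$$

*Fix $\tau\ge0$. With probability at least $1-\delta/4$, every $S\in\mathcal S$ with $F(S)\le\tau$ has $\bar F(S)\le C(\tau+\Gamma)$.*

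*Proof.* **A fixed set.** Let $F_a,\bar F_a$ be the terms of agent $a$. Write $\bar b=\mathbb E_ab$ and $u=(R-1)\mathbb E_aw$. Concavity gives $\mathbb EF_a\le\bar F_a$. Since $h(\sum_iw_i)\ge1-\prod_i(1-\alpha w_i)$, we also have $\mathbb EF_a\ge R\bar b(1-e^{-\alpha u})\ge\bar F_a/2$.

Let $T$ be a sum of $R-2$ independent copies of $w$. Expanding the square,

$$
\mathbb EF_a^2\le\bar F_a+R(R-1)\bar b^2\,\mathbb E[h(1+T)^2],\qquad \mathbb E(1+T)^2\le1+3u+u^2.
$$

If $u\ge1$, then $\mathbb E[h(1+T)^2]\le5h(u)^2$, and the second term is at most $5\bar F_a^2$. If $u<1$, then $\mathbb E[h(1+T)^2]\le5\alpha^2$. Since $(R-1)\bar b\le u$, the second term is then at most $5\bar F_a$. By independence across agents, $\mathbb EF^2\le6\bar F+5\bar F^2$. The Paley–Zygmund inequality now gives

$$
\Pr(F\ge\bar F/4)\ge1/96\qquad\text{whenever }\bar F\ge6. \tag{7}
$$

**Thinning.** Fix the contexts and $S$, with $F>0$. Keep each case independently with probability $\frac12$, with indicators $\xi_j$, and let $\tilde F$ be the statistic computed from the kept cases. Within one agent, put $T_j=\sum_{i\ne j}w_i$. For $i\ne j$, put $c_{ij}=w_ib_jh(T_j)/T_j$, or $0$ if $T_j=0$. By concavity,

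$$
\tilde F\ge Z:=\sum_a\sum_{i\ne j}c_{ij}\xi_i\xi_j,\qquad \mathbb EZ=F/4.
$$

We have $\sum_ic_{ij}\le1$. Also $h(T_j)/T_j\le\min\{1,1/T_j\}\le2/\sum_iw_i$, so $\sum_jc_{ij}\le2$. The bounded-difference constants of $Z$ are therefore at most $3$ each, and they sum to $2F$. McDiarmid's inequality gives

$$
\Pr(\tilde F\le F/8)\le\exp\big(-2(F/8)^2/(6F)\big)=e^{-F/192}. \tag{8}
$$

**Symmetrization.** Let $K=8\tau+192\ln(384\Pi/\delta)$. Let $\mathcal B$ be the event that some $S$ has $F(S)\le\tau$ and $\bar F(S)\ge4K$. Let $F'$ be computed from an independent copy of the contexts. By (7),

$$
\Pr(\mathcal B)\le96\,\Pr\big(\exists S:\ F(S)\le\tau,\ F'(S)\ge K\big).
$$

Condition on both samples and swap each $x_{aj}$ with its copy independently with probability $\frac12$. This preserves their joint law. Fix one of the at most $\Pi$ traces. If no swap pattern gives $F'\ge K$, that trace contributes nothing. Otherwise, fix one second sample that does. Each of its cases lands in the first sample independently with probability $\frac12$, and deleting cases can only decrease $F$. By (8), $\Pr(F\le\tau)\le e^{-K/192}$. Hence $\Pr(\mathcal B)\le96\,\Pi e^{-K/192}\le\delta/4$. ∎

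**Proof of Theorem 1.** Define $F_\pm$ and $\bar F_\pm$ as in Lemma A3, using

$$
F_-:\ \ w=|\Delta_a|,\ \ b=|\Delta_a|\mathbf 1_{S^*\setminus S};\qquad\quad F_+:\ \ w=\alpha\mathbf 1_S,\ \ b=\alpha\mathbf 1_{S\setminus S^*}.
$$

**Bounding the sample quantities.** Condition on the contexts. The signs $\sigma_az_{aj}$ are independent, with means $\sigma_a(\Delta_a+f-\hat f)(x_{aj})$. These means are at least $\frac34|\Delta_a(x_{aj})|$ on $S^*$, and at most $\alpha^2/400$ in absolute value elsewhere. Replacing $z_{aj}$ by $\sigma_az_{aj}$ leaves $\ell$ unchanged.

Apply Lemma A2 to each agent, with $I,B,D$ the cases in $S\cap S^*$, $S^*\setminus S$ and $S\setminus S^*$. Multiplying over agents,

$$
\mathbb Ee^{\ell(S\cap S^*)-\ell(S^*)}\le e^{-c\alpha F_-(S)},\qquad \mathbb Ee^{(\ell(S)-\ell(S\cap S^*))/2}\le e^{-c\alpha F_+(S)}.
$$

By Markov's inequality and a union bound over traces, with probability at least $1-\delta/2$, all $S\in\mathcal S$ satisfy

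$$
\ell(S)-\ell(S^*)\le3\ln(4\Pi/\delta)-c\alpha\big(F_-(S)+F_+(S)\big).
$$

Since $\ell(\hat S)\ge\ell(S^*)$, we get $F_\pm(\hat S)\le C\Gamma/\alpha$. Two applications of Lemma A3 then show that, with probability at least $1-\delta$,

$$
\bar F_-(\hat S)+\bar F_+(\hat S)\le C\Gamma/\alpha. \tag{9}
$$

**Bounding the loss.** Put $g(p)=\min\{1,R\alpha^2p\}$ and

$$
u_a=\frac{\mathbb E_a[|\Delta_a|\mathbf 1_{S^*\setminus\hat S}]}{\alpha},\qquad v_a=\mathbb P_a(\hat S\setminus S^*),\qquad t_a=\max\{u_a,v_a\}.
$$

Since $R-1\ge R/2$, (9) gives

$$
\sum_a\Big[u_a\,g\big(\mathbb E_a|\Delta_a|/\alpha\big)+v_a\,g\big(\mathbb P_a(\hat S)\big)\Big]\le\frac{C\Gamma}{R\alpha^2}.
$$

We always have $\mathbb E_a|\Delta_a|/\alpha\ge\max\{u_a,\omega\beta\}$. If $v_a\ge u_a$, then $\mathbb P_a(\hat S)\ge\mathbb P_a(S^*)-u_a+v_a\ge\omega\beta$, and also $\mathbb P_a(\hat S)\ge v_a$. So each bracket is at least $t_a\,g(\max\{t_a,\omega\beta\})$.

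Let $t=\frac1N\sum_at_a\ge\beta\,\mathrm{err}(\hat S)/2$. The agents with $t_a\ge t/2$ carry at least half of $\sum_at_a$, so the sum above is at least $\frac12Nt\,g(\max\{t/2,\omega\beta\})$. Therefore

$$
N\lambda\,\mathrm{err}(\hat S)\min\big\{1,\lambda(\mathrm{err}(\hat S)+\omega)\big\}\le C\Gamma. \tag{10}
$$

Considering the two values of the minimum proves the first claim.

For the second, let $\Phi$ be the denominator in (3), which is increasing in $\epsilon$. By (10), it suffices that $N\Phi>C\Gamma$. Since $\Phi/R\ge(\alpha\beta\epsilon)^4$,

$$
\Gamma\le d\ln(e+N\Phi/d)+4d\ln\frac1{\alpha\beta\epsilon}+\ln\frac1\delta.
$$

Thus $N\Phi>C\Gamma$ once $N\Phi\ge C'\big(d\ln\frac e{\alpha\beta\epsilon}+\ln\frac1\delta\big)$ with $C'$ large enough. ∎

### A.3 Proof of Theorem 2

We have $k\ge R/5$ and $R':=R-k\ge R/2$. Put

$$
\xi_a=\sigma_a\hat\sigma_a,\qquad \mu_a=\mathbb E_a|\Delta_a|\ge\alpha\beta\omega,\qquad u_a(S)=\mathbb E_a[|\Delta_a|\mathbf 1_{S^*\setminus S}]\le\mu_a.
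$$

Then $\sum_au_a(S)=N\alpha\beta\,\mathrm{err}_-(S)$.

**The grouping step.** The variable $\xi_a$ is the majority of $k$ independent signs of mean $\mu_a$. Let $\Lambda_a$ be the log-odds that $\xi_a=1$, and let $\rho_a=\sqrt k\mu_a$. With $\phi=\operatorname{artanh}\mu_a$,

$$
e^{\Lambda_a}=\frac{\mathbb Ee^{\phi|V_k|}}{\mathbb Ee^{-\phi|V_k|}}\ge e^{\mu_a\mathbb E|V_k|}\ge e^{\rho_a/\sqrt3}.
$$

The last step uses Hölder's inequality and $\mathbb EV_k^4\le3k^2$. Hoeffding's inequality also gives $\Lambda_a\ge\rho_a^2/2-\ln2$. Together these yield $\Lambda_a\ge\frac14\rho_a\max\{1,\rho_a\}$.

Set $\rho=\sqrt k\,\alpha\beta\omega$, $s=\frac1{16}\sqrt k\max\{1,\rho\}\le R$ and $\kappa=\frac1{32}\min\{1,\rho\}$. Then $s\,u_a(S)\le\Lambda_a/4$ and $\tanh(\Lambda_a/4)\ge\kappa$. For $0\le y\le\Lambda_a/4$,

$$
\mathbb Ee^{-y\xi_a}=\frac{\cosh(\Lambda_a/2-y)}{\cosh(\Lambda_a/2)}\le e^{-y\tanh(\Lambda_a/4)}\le e^{-\kappa y}.
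$$

Hence $\mathbb E\exp\big(s\sum_a(\kappa-\xi_a)u_a(S)\big)\le1$ for each $S$.

By Haussler (1995), for any $r\in(0,1]$ the class $\mathcal S$ has an $r$-cover in the distance $\mathbb P(S\triangle S')$ of size at most $e(d+1)(2e/r)^d$. Take $r=\min\{1,d/(NR)\}$. Passing to the cover changes $\sum_a(\kappa-\xi_a)u_a(S)$ by at most $2Nr\le2\Gamma/s$. So with probability at least $1-\delta/3$, all $S\in\mathcal S$ satisfy

$$
\sum_a\xi_au_a(S)\ge\kappa N\alpha\beta\,\mathrm{err}_-(S)-C\Gamma/s. \tag{11}
$$

**The region step.** Condition on $\hat\sigma$. For $j>k$, let

$$
\zeta_{aj}(S)=\hat\sigma_a(y_{aj}-f(x_{aj}))\big(S^*(x_{aj})-S(x_{aj})\big)\in[-1,1].
$$

Put $T=\sum\zeta_{aj}$, $\hat U=\sum\zeta_{aj}^2$ and $U=\mathbb E\hat U$, all functions of $S$. Fix $v\in(0,1]$. Let $\zeta'$ be an independent copy, and let the $\varepsilon_{aj}$ be fair signs. Jensen's inequality and symmetrization give

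$$
\mathbb E\sup_Se^{v(\mathbb ET-T)-v^2(U+\hat U)}\le\mathbb E\sup_Se^{v\sum\varepsilon(\zeta'-\zeta)-v^2\sum(\zeta^2+\zeta'^2)}\le\Pi.
$$

The last step sums over traces, using $\cosh y\le e^{y^2/2}$ and $(\zeta'-\zeta)^2/2\le\zeta^2+\zeta'^2$.

Let $L=\ln(3\Pi/\delta)$. With probability at least $1-\delta/3$, we have $\mathbb ET-T\le v(U+\hat U)+L/v$ for all $S$. The same argument applied to $-\zeta^2$ with $v=\frac12$ gives $\hat U\le3U+4L$ for all $S$, with probability at least $1-\delta/3$. On both events,

$$
\mathbb ET-T\le4vU+5L/v. \tag{12}
$$

**Combining the bounds.** We have $\mathbb ET=R'\sum_a\xi_au_a(S)$. The size condition gives $\mathbb P(S\setminus S^*)\le\mathbb P(S^*\setminus S)$, so $\mathrm{err}\le2\,\mathrm{err}_-$ and $U\le2R'N\beta\,\mathrm{err}_-$. By the definition of $\hat S$, $T(\hat S)\le0$. Taking $v=\alpha\kappa/16$ in (12) and using (11),

$$
\mathrm{err}_-(\hat S)\le\frac{C\Gamma}{N\alpha\beta\,s\kappa}+\frac{C\Gamma}{N\lambda\kappa^2}.
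$$

Finally, $s\kappa=k\alpha\beta\omega/512$ and $\kappa^2\ge c\,\beta\omega\min\{1,\lambda\omega\}$. Substituting proves the theorem. ∎

### A.4 Proof of Theorem 3

**Construction.** Let $\tau=32\epsilon\beta\le\beta/16$, $M=\lfloor1/(2\tau)\rfloor\ge16$ and $p=\max\{\tau,\omega\beta\}\le\beta$. The context space consists of two points, $\mathsf{in}$ and $\mathsf{out}$, and the cells $[d]\times[M]$. For $v\in[M]^d$, let

$$
S_v=\{\mathsf{in}\}\cup\{(i,v_i):i\in[d]\}.
$$

These sets form a class of VC dimension $d$.

Half of the agents are *informative*. They put mass $\tau/d$ on each cell, $p-\tau$ on $\mathsf{in}$, and the rest on $\mathsf{out}$. The other agents put mass $2\beta-p$ on $\mathsf{in}$ and the rest on $\mathsf{out}$. Then $\mathbb P(S_v)=\beta$ and $\mathbb P_a(S_v)\ge\omega\beta$. Also $\mathbb P(S_v\triangle S_{v'})=\tau\,d_H(v,v')/d$, where $d_H$ is Hamming distance.

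Pair the agents within each half, and give each pair opposite signs $(\sigma,-\sigma)$. Let $\mathbb E[Y\mid x,a]=\frac12+\sigma_a\alpha S_v(x)$. Every choice of signs gives a valid instance with $f\equiv\frac12$. Let $P_v$ be the law of the data when the pair signs are independent and fair. Let $P_0$ be the reference law obtained by using $\{\mathsf{in}\}$ in place of $S_v$.

**Separation.** Here $Q(S,G^*)=\frac\alpha2\mathbb P(S\cap S_v)/\mathbb P(S)$, whatever the signs. An $\epsilon$-optimal $S$ therefore has $\mathbb P(S\cap S_v)\ge(1-\epsilon)^2\beta$ and $\mathbb P(S\setminus S_v)\le\epsilon\beta/(1-\epsilon)$. It follows that $\mathbb P(S\triangle S_v)\le4\epsilon\beta$.

If one set is $\epsilon$-optimal for both $v$ and $v'$, then $d_H(v,v')\le d/4$. Each set is thus $\epsilon$-optimal for at most $2^dM^{d/4}\le M^{d/2}$ values of $v$.

**Divergence.** Only the $N/4$ informative pairs distinguish $P_v$ from $P_0$. In one such pair, recode the labels as $2y-1$ for the first agent and $1-2y$ for the second. Given $\sigma$ and the contexts, the $2R$ labels are independent signs, with mean $2\alpha\sigma$ in the region and mean $0$ outside it.

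Reveal the contexts, and then all labels outside the $d$ cells of $S_v$. These have the same law under $P_v$ and $P_0$. Reveal the remaining labels one at a time. Under $P_0$, each is conditionally fair. Under $P_v$, its conditional mean is $2\alpha\tanh(\phi W)$. Here $\phi=\operatorname{artanh}(2\alpha)\le2.2\alpha$, and $W$ is the sum of the $n$ labels already revealed whose contexts lie in $S_v$.

Under either law, given the contexts, $\mathbb EW^2\le n+4\alpha^2n^2$. Considering whether $4\alpha^2n\le1$ shows that $\mathbb E\tanh^2(\phi W)\le\min\{1,10\alpha^2n\}$. For $|\mu|\le\frac12$, the KL divergence in either direction between a fair sign and a sign of mean $\mu$ is at most $\mu^2$.

Each of the $2R$ cases lies in a cell of $S_v$ with probability $\tau$. Independently of this, the number of other cases in $S_v$ has mean at most $2Rp$, and it bounds $n$. The chain rule and Jensen's inequality give

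$$
\max\{\mathrm{KL}(P_v\|P_0),\mathrm{KL}(P_0\|P_v)\}\le K:=2NR\alpha^2\tau\min\{1,20R\alpha^2p\}\le CN\epsilon\lambda\min\{1,\lambda(\epsilon+\omega)\}.
$$

**Testing.** By data processing, $\mathrm{KL}(P\|P')\ge P(E)\ln(1/P'(E))-\ln2$ for any event $E$.

First take $v$ uniform, and let $E$ be the event that the output is $\epsilon$-optimal for $v$. It has probability at least $7/8$ when the data follow $P_v$. It has probability at most $M^{-d/2}$ when they follow $P_0$ independently of $v$. Since $M\ge16$ and $M^3\ge128M\ge1/(\beta\epsilon)$,

$$
K\ge\tfrac7{16}d\ln M-\ln2\ge\tfrac3{16}d\ln M\ge\tfrac1{16}d\ln\tfrac1{\beta\epsilon}.
$$

Next take $v,v'$ with $d_H(v,v')=d$. Their success events are disjoint, so one of the two failure events has probability at least $\frac12$ under $P_0$. That event has probability at most $\delta$ under the corresponding $P_v$ or $P_{v'}$. Hence $K\ge\frac12\ln\frac1\delta-\ln2\ge\frac16\ln\frac1\delta$. Averaging the two lower bounds on $K$ proves the theorem. ∎

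### A.5 Proof of Proposition 2

Let every agent see the contexts $1,2,3$ with probabilities $\beta,\beta,1-2\beta$. Let $\mathcal S=\{\{1\},\{2\}\}$ and $\mathbb E[Y\mid x,a]=\frac12+\sigma_a\alpha S^*(x)$. Draw $\sigma$ uniformly among sign vectors with sum zero, so that $f\equiv\frac12$. Let $P_i$ be the law of the data when $S^*=\{i\}$, and let $P_0$ be the law with fair labels. Then

$$
\frac{dP_i}{dP_0}=\sum_{T\subseteq[N]}\mathbb E\Big[\prod_{a\in T}\sigma_a\Big]\prod_{a\in T}2\alpha(2y_{a1}-1)\mathbf 1\{x_{a1}=i\},
$$

and the terms are orthogonal under $P_0$. Since $\prod_a(1+t\sigma_a)=(1-t^2)^{N/2}$, the expectation vanishes for odd $|T|$ and equals $\pm\binom{N/2}{l}/\binom N{2l}$ for $|T|=2l$. With $r=4\alpha^2\beta\le\frac18$,

$$
\chi^2(P_i\|P_0)=\sum_{l=1}^{N/2}r^{2l}\binom{N/2}{l}^2\Big/\binom N{2l}\le\sum_{l\ge1}r^{2l}\le\frac1{63}.
$$

So $P_1$ and $P_2$ are within $1/\sqrt{63}<0.2$ in total variation. An $\epsilon$-optimal set has more than half of its mass in $S^*$, so no set is $\epsilon$-optimal for both regions. One of the two failure probabilities is therefore at least $0.4$. The same then holds for some fixed $\sigma$. ∎

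### A.6 Proof of Proposition 3

Let contexts be uniform on $\{0,1\}$ for every agent, with $\mathcal S=\{\{0\},\{1\}\}$ and two groups of equal size. At context $0$, every agent decides by a fair coin. At context $1$, one group chooses $Y=1$ with probability $2\alpha$ and the other never does. Then $S^*=\{1\}$, $f(0)=\frac12$ and $f(1)=\alpha$.

Let $r_j=y_j-f(x_j)$ be the residuals of an agent from a uniformly random group. By the law of large numbers, the sample objective of $\{x\}$ converges to $q_x=\mathbb E[r_1\mathbf 1\{\sum_jr_j\ge0\}\mid x_1=x]$. With $T=\sum_{j\ge2}r_j$,

$$
q_1\le\mathbb E[\max(r_1,0)\mid x_1=1]\le\alpha,\qquad q_0=\tfrac14\Pr\big(-\tfrac12\le T<\tfrac12\big).
$$

Among the cases $j\ge2$, let $n$ be the number with context $0$, and let $T_1$ be the sum of the residuals with context $1$. Then $\Pr(n\ge R/4)\ge\frac12$ and $\mathbb E|T_1|\le R\alpha$. If $c_0\le2^{-10}$, then with probability at least $\frac14$ we have both $n\ge R/4$ and $|T_1|\le4R\alpha\le\sqrt n/4$.

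Given such $n$ and $T_1$, the variable $T$ is distributed as $T_1+V_n/2$. It lies in $[-\frac12,\frac12)$ for exactly one attainable value $w$ of $V_n$, and $|w|\le1+\sqrt n/2$. By Stirling's formula, $\Pr(V_n=w)\ge c/\sqrt n$. Hence $q_0\ge c/\sqrt R$, which exceeds $\alpha\ge q_1$ when $c_0$ is small enough. The procedure therefore selects $\{0\}$ with probability tending to one. ∎
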